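# What Does Client Sampling Cost? It Adds in Quadrature!

Claude

*Autonomous unpublished manuscript*

## Abstract

The 5GCS method of Grudzień et al. (2023a) combines accelerated local training (LT) with client sampling (CS), using a random cohort of $C$ out of $M$ clients per round. We ask how fast the best possible method is for a given cohort size, constant factor included. For smooth strongly convex losses with condition number $\kappa$, we prove that the coefficient of $\log\frac1\varepsilon$ in the optimal number of rounds is $(1+o(1))\mathcal T_0$, where

$$\frac{\kappa}{16\,\mathcal T_0^2}+\frac{M\kappa}{4C\mathcal T_0\,(C\mathcal T_0-M)}=1,\qquad \mathcal T_0>\frac MC .$$

The error vanishes as $M,\kappa\to\infty$, uniformly in $C$. For $\kappa\gg M$ this is a Pythagorean law, with legs $\sqrt\kappa/4$ and $\sqrt{M\kappa}/(2C)$. The lower bound covers all randomized methods with any finite amount of LT. It is attained by a new method in which a returning client replays the broadcasts it missed. When $C=o(\sqrt M)$, adding momentum to the 5GCS server is enough.

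## 1 Introduction

In federated learning, a server and $M$ clients cooperate to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^Mf_m(x)\Big],\tag{1}$$

where only client $m$ can evaluate the loss $f_m$. Communication rounds are the scarce resource, and only a small cohort takes part in each. A larger cohort saves rounds but occupies more devices. This paper computes the exchange rate.

### 1.1 Local training with client sampling

ProxSkip (Mishchenko et al., 2022) showed that LT reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ rounds on arbitrarily heterogeneous data, provided that every client attends every round. Grudzień et al. (2023a) removed this proviso. With uniformly random cohorts of size $C$, their 5GCS method needs $\mathcal O((M/C+\sqrt{M\kappa/C})\log\frac1\varepsilon)$ rounds.

They call this optimal on the strength of the lower bound of Woodworth and Srebro (2016). That bound counts accesses to individual functions, however, so it supports the claim for $C=1$ but not for all $C$.

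### 1.2 Three regimes of participation

We quote complexities as coefficients of $\log\frac1\varepsilon$, with accuracy measured by squared distance to the solution.

**Full participation.** FedSplit (Pathak and Wainwright, 2020) is Peaceman–Rachford splitting applied to (1), and its coefficient is asymptotically $\sqrt\kappa/4$; see also Giselsson and Boyd (2017). Arjevani and Shamir (2015) proved a lower bound of order $\sqrt\kappa$ for span-type methods.

**One client per round.** Here the order $M+\sqrt{M\kappa}$ is attained by Point-SAGA (Defazio, 2016). Zhou et al. (2020) improved its constant by a factor of almost two. Lower bounds that match up to constant factors are due to Lan and Zhou (2018), Woodworth and Srebro (2016) and Han et al. (2021).

**Intermediate cohorts.** The successors of 5GCS keep the term $\sqrt{M\kappa/C}$ (Grudzień et al., 2023b; Condat et al., 2023; Condat and Richtárik, 2024). Minibatch Katyusha (Allen-Zhu, 2018) has the better order $M/C+\sqrt\kappa+\sqrt{M\kappa}/C$, if the server may also schedule full passes over the clients. Wang (2026) bounds the order of the complexity under a participation cap and Hessian similarity. We know of no result that identifies the optimal constant in this regime.

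## 2 Contributions

**Table 1.** Coefficient of $\log\frac1\varepsilon$ in the number of rounds, for $\kappa\gg M\gg1$.

| Method | Cohort size | Coefficient | Reference |
|---|---|---|---|
| 5GCS$_\infty$ | any | $\sqrt{M\kappa/(2C)}$ | Grudzień et al. (2023a) |
| Minibatch Point-SAGA | any | $\frac12\sqrt{M\kappa/C}$ | Condat and Richtárik (2024) |
| Katyusha, with full passes | any | $\mathcal O(\sqrt\kappa+\sqrt{M\kappa}/C)$ | Allen-Zhu (2018) |
| FedSplit | $M$ | $\frac14\sqrt\kappa$ | Pathak and Wainwright (2020) |
| 5GCS-M | $o(\sqrt M)$ | $\sqrt{M\kappa}/(2C)$ | Theorem 3.4 |
| CatchUp | any | $\frac14\sqrt{\kappa(1+4M/C^2)}$ | Theorem 3.3 |
| **Lower bound** | any | $\frac14\sqrt{\kappa(1+4M/C^2)}$ | Theorem 3.5 |

### 2.1 The question we address

A method with CS meets two obstacles. Information passes between clients only once per round, and information held by a particular client is unavailable until that client is drawn.

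> *When both obstacles are present, does the best method pay for the larger one, for their sum, or for something in between?*

These alternatives differ by a factor of at most two, so bounds on the order of the complexity cannot separate them. Yet they disagree about whether the speedup from larger cohorts stops abruptly or fades, and hence about which cohort size to use.

### 2.2 Summary of contributions

⋄ We determine the optimal linear rate for every cohort size, up to a factor $1+\mathcal O(M^{-1/4}+\kappa^{-1/2})$.

⋄ We construct a hard instance in which the same quadratic terms create both obstacles. For $\kappa\gg M$ and $C=2\sqrt M$, the larger of the two separate costs falls short by a factor $\sqrt2$. To cover arbitrary randomized methods, we use random rotations and dead zones as Woodworth and Srebro (2016) do. Our dead zones are cones, so queries need not be bounded.

⋄ We match the lower bound with a method called CatchUp. It combines relaxed Peaceman–Rachford splitting, the SAGA estimator (Defazio et al., 2014), and the pull toward a stored gradient found in Point-SAGA and 5GCS. Sending missed updates to returning clients is a known device (Sattler et al., 2020). Here the client also trains on them.

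⋄ For $C=o(\sqrt M)$, the optimal constant is reached with the local problem and messages of 5GCS. Only the server changes. The proof uses Nesterov's momentum on a shifted objective, in the spirit of Zhou et al. (2020).

## 3 Main Results

### 3.1 Convexity, smoothness and admissible methods

**Assumption 1.** There are $M\ge2$ clients, every $f_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu>1$.

As in 5GCS, we subtract the strong convexity. The function $F_m:=f_m-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, where $\ell:=L-\mu$. With $u_m^\star:=\nabla F_m(x^\star)$, the solution $x^\star$ is characterized by

$$\mu x^\star+\frac1M\sum_mu_m^\star=0.\tag{2}$$

The cohorts $S^0,S^1,\dots$ are independent uniform subsets of size $C$. We write

$$p:=\frac CM,\qquad \nu:=\frac{M-C}{C(M-1)}\le\frac1C,\qquad D^2:=\|x^\star\|^2+\frac1{L^2M}\sum_m\|\nabla f_m(x^\star)\|^2 .$$

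In round $t$, the server sends a message to each $m\in S^t$. That client makes adaptive calls to the oracle

$$(x,s)\mapsto\big(f_m(x),\ \nabla f_m(x),\ \mathrm{prox}_{sF_m}(x)\big),\qquad s>0,$$

and then replies. This oracle also provides every prox of $f_m$. Messages, memory, computation and randomness are unrestricted. After $T$ rounds the server outputs $x^T$.

**Definition 1.** A rate $\rho\in(0,1)$ is *achievable* if there is a constant $A$ with the following property. For every $T$ there is a finite $Q$ such that, in every dimension, some method with at most $Q$ oracle calls guarantees
$$\mathbb E\|x^T-x^\star\|^2\le A(1-\rho)^TD^2$$
on all instances. Let $\rho^\star$ be the supremum of the achievable rates, and let $\mathcal T^\star:=1/\rho^\star$.

Up to an additive error of one, $\mathcal T^\star$ is the optimal coefficient of $\log\frac1\varepsilon$.

### 3.2 The optimal communication complexity

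**Theorem 3.1.** *Let $\mathcal T_0$ be the unique solution larger than $M/C$ of*

$$\frac{\kappa}{16\,\mathcal T_0^2}+\frac{M\kappa}{4C\mathcal T_0\,(C\mathcal T_0-M)}=1.\tag{3}$$

*As $\min\{M,\kappa\}\to\infty$, uniformly over $1\le C\le M$,*

$$\mathcal T^\star=\big(1+\mathcal O(M^{-1/4}+\kappa^{-1/2})\big)\,\mathcal T_0 .$$

The equation simplifies in three regimes.

**Corollary 3.2.** *Let $\min\{M,\kappa\}\to\infty$.*

*(a) If $\kappa/M\to\infty$, then $(\mathcal T^\star)^2\sim\big(\frac{\sqrt\kappa}{4}\big)^2+\big(\frac{\sqrt{M\kappa}}{2C}\big)^2$.*

*(b) If $C/\sqrt M\to0$, then $\mathcal T^\star\sim\big(M+\sqrt{M^2+M\kappa}\big)/(2C)$.*

*(c) If $C/\sqrt M\to\infty$, then $\mathcal T^\star\sim\max\{M/C,\ \sqrt\kappa/4\}$.*

In regime (a), let $U:=C\mathcal T^\star$ count client participations. The smallest possible values of $\mathcal T^\star$ and $U$ are asymptotically $\mathcal T_{\min}=\sqrt\kappa/4$ and $U_{\min}=\sqrt{M\kappa}/2$. The trade-off between them is a circle:

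$$(\mathcal T_{\min}/\mathcal T^\star)^2+(U_{\min}/U)^2\to1 .$$

The balanced cohort size is $C=2\sqrt M$, where both costs exceed their minima by a factor $\sqrt2$.

Theorem 3.1 follows from the nonasymptotic results below.

### 3.3 Any cohort size: the CatchUp algorithm

> **Algorithm 1: CatchUp**
>
> **Input:** $\gamma>0$, $\eta\ge0$, $\theta\in(0,1]$. Set $a_m^0=h_m^0=0$ and $s=\eta+\frac{\gamma}{1+\gamma\mu}$.
>
> **For** $t=0,1,\dots$
>
> 1. For every client $m$, define
> $$y_m^t=\mathrm{prox}_{sF_m}\Big(\frac{a_m^t}{1+\gamma\mu}+\eta h_m^t\Big),\qquad u_m^t=\nabla F_m(y_m^t),$$
> $$v_m^t=y_m^t+\eta(u_m^t-h_m^t),\qquad b_m^t=2v_m^t-a_m^t .$$
> 2. The server forms $x^{t+1}=\frac1C\sum_{m\in S^t}(b_m^t+\gamma h_m^t)-\frac\gamma M\sum_{m=1}^Mh_m^t$.
> 3. Set $h_m^{t+1}=u_m^t$ for $m\in S^t$, and $h_m^{t+1}=h_m^t$ otherwise.
> 4. For every client $m$, define $a_m^{t+1}=a_m^t+2\theta(x^{t+1}-v_m^t)$.

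Absent clients do nothing. When a client is next sampled, it downloads the models it missed and carries out steps 1 and 4 for those rounds. This replay is its LT. It then uploads two vectors, $b_m^t+\gamma h_m^t$ and $u_m^t-h_m^t$. The server needs only their sums over the cohort.

**Theorem 3.3.** *Let $\delta\in(0,1)$, $\theta=\delta/(\delta+\nu)$ and $0<\rho<\min\{p,\theta\}$. Set*

$$r=\sqrt{1-\rho/\theta},\qquad\gamma=\frac{1-r}{\mu(1+r)},\qquad\eta=\frac{2\theta\nu\gamma}{r(1-\delta)},$$

*and suppose that*

$$(\kappa-1)\rho^2\left[\frac1{4\theta^2}+\frac{\nu}{(1-\delta)(p-\rho)}\right]\le r(1+r)^2.\tag{4}$$

*With $a_m^\star:=(1+\gamma\mu)x^\star+\gamma u_m^\star$, define the Lyapunov function*

$$\Psi^t:=\frac1M\sum_m\Big(\|a_m^t-a_m^\star\|^2+\frac{2\theta\gamma r\eta}{p-\rho}\|h_m^t-u_m^\star\|^2\Big).$$

*Then $\mathbb E\Psi^T\le(1-\rho)^T\Psi^0$, and Algorithm 1 achieves the rate $\rho$.*

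For $C=M$ we have $\nu=\eta=0$ and $\theta=1$, which recovers FedSplit and its rate.

### 3.4 Small cohorts: 5GCS with server momentum

For $C\ll\sqrt M$, replay is unnecessary. The next method exchanges one vector in each direction with each sampled client.

> **Algorithm 2: 5GCS-M**
>
> **Input:** $\rho\in(0,p)$. Set $x^0=y^0=h_m^0=0$ and
> $$\beta=\frac C{\sqrt M},\quad q=\sqrt{1-\rho},\quad\gamma=\frac{1-q}\mu,\quad\alpha=\frac\gamma{\sqrt M},\quad\eta=\frac{\gamma}{(1-7\beta)C},\quad k=q+q^2(1-q)-\rho\sqrt M .$$
>
> **For** $t=0,1,\dots$
>
> 1. Send $\hat x^t=(qx^t+\sqrt Mq^2y^t)/(\sqrt M+k)$ to the cohort.
> 2. Each $m\in S^t$ computes $u_m^t=\nabla F_m\big(\mathrm{prox}_{\eta F_m}(\hat x^t+\eta h_m^t)\big)$ and uploads $u_m^t-h_m^t$.
> 3. The server forms $g^t=\frac1M\sum_{m=1}^Mh_m^t+\frac1C\sum_{m\in S^t}(u_m^t-h_m^t)$.
> 4. Set $x^{t+1}=qx^t-\gamma g^t$ and $y^{t+1}=\hat x^t-\alpha g^t$. Update $h$ as in Algorithm 1.

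**Theorem 3.4.** *Let $\beta<1/8$. Algorithm 2 achieves every rate $\rho\in(0,p)$ with*

$$\frac{(\kappa-1)\rho^2}{4C(p-\rho)}\le1-8\beta.\tag{5}$$

*In particular, it achieves $\rho=\sqrt{1-8\beta}/\mathcal T_0$.*

For $\kappa\gg M$ and $\beta\to0$, this improves on the guarantee of 5GCS$_\infty$ by a factor $\sqrt{2C}$.

### 3.5 Any method: the lower bound

**Theorem 3.5.** *Let $\rho\in(0,p)$ and set*

$$N=M-1,\quad\kappa'=1+\frac NM(\kappa-1),\quad q=\sqrt{1-\rho},\quad\vartheta=\frac{1-q}{1+q},\quad\Lambda=\frac{qp}{p-\rho}.$$

*Suppose that*

$$\kappa'\vartheta^2+\frac{(\kappa'-1)^2}{N\kappa'}\cdot\frac{(\Lambda-1)^2}{4\Lambda}>1+\frac1N.\tag{6}$$

*Then there is $c_0>0$ such that, for all $T$ and $Q$ and all sufficiently large $d$, every method with at most $Q$ oracle calls has an instance with $D>0$ and*
$$\mathbb E\|x^T-x^\star\|^2\ge c_0(1-\rho)^TD^2 .$$
*Consequently, $\rho^\star\le\rho$.*

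The proof uses only independence across rounds and $\Pr(m\in S^t)=p$. Hence no other cohort distribution with these inclusion probabilities is asymptotically better than the uniform one.

The two bounds are close at realistic sizes. Take $M=10^6$, $C=2000$ and $\kappa\to\infty$. Conditions (4), with $\delta=0.03$, and (6) place $\mathcal T^\star/\sqrt\kappa$ between $0.353$ and $0.360$. The guarantee of 5GCS$_\infty$ is about $15.8$.

## 4 Limitations

Our results concern rounds at high accuracy, and we report no experiments. A client in CatchUp downloads about $M/C$ vectors per participation. We do not know whether a bounded number suffices for the optimal constant when $C\gtrsim\sqrt M$.

Both algorithms are stated with exact prox steps. Gradient calls alone achieve the same rates in the sense of Definition 1: all updates are Lipschitz, so for fixed $T$, enough local gradient steps change $x^T$ by an arbitrarily small multiple of $D$. We have not tried to minimize their number.

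# Appendix

## A Basic Inequalities

For tuples $v=(v_1,\dots,v_M)$, write $\bar v=\frac1M\sum_mv_m$ and $v^\perp=(v_m-\bar v)_m$. Let $\langle v,w\rangle_M=\frac1M\sum_m\langle v_m,w_m\rangle$, with norm $\|\cdot\|_M$. In Appendices A–C, expectations are over the current cohort $S$, and a superscript $+$ marks the next iterate.

### A.1 Sampling variance

Sampling without replacement is unbiased, and

$$\mathbb E\Big\|\frac1C\sum_{m\in S}v_m-\bar v\Big\|^2=\nu\|v^\perp\|_M^2.\tag{7}$$

### A.2 The stored gradients

**Lemma A.1.** *Let $\eta\ge0$ and $0<\rho<p$. Let $u,v,h$ be fixed tuples with $u_m=\nabla F_m(v_m-\eta(u_m-h_m))$. Set $h_m^+=u_m$ on $S$ and $h_m^+=h_m$ elsewhere. Write $\tilde u=u-u^\star$, $\tilde h=h-u^\star$, $\tilde v_m=v_m-x^\star$ and $B(h)=\frac{\eta}{2(p-\rho)}\|\tilde h\|_M^2$. Then*

$$\mathbb EB(h^+)-(1-\rho)B(h)\le\langle\tilde u,\tilde v\rangle_M-\frac\eta2\|u-h\|_M^2-\Big(\frac1\ell-\frac{\eta\rho}{2(p-\rho)}\Big)\|\tilde u\|_M^2 .$$

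*Proof.* Since $\mathbb E\|\tilde h^+\|_M^2=p\|\tilde u\|_M^2+(1-p)\|\tilde h\|_M^2$, the left side equals

$$\frac\eta2\big(\|\tilde u\|_M^2-\|\tilde h\|_M^2\big)+\frac{\eta\rho}{2(p-\rho)}\|\tilde u\|_M^2 .$$

Cocoercivity of $\nabla F_m$ gives $\langle\tilde u,\tilde v\rangle_M-\eta\langle\tilde u,\tilde u-\tilde h\rangle_M\ge\|\tilde u\|_M^2/\ell$. Now substitute $2\langle\tilde u,\tilde u-\tilde h\rangle_M=\|\tilde u\|_M^2-\|\tilde h\|_M^2+\|u-h\|_M^2$. ∎

## B Analysis of CatchUp

*Proof of Theorem 3.3.* The optimality condition of the prox gives

$$a_m=(1+\gamma\mu)v_m+\gamma u_m,\qquad b_m=(1-\gamma\mu)v_m-\gamma u_m .$$

Let $b_m^\star=2x^\star-a_m^\star$, $\tilde a=a-a^\star$ and $\tilde b=b-b^\star$. The same two relations hold for $\tilde a,\tilde b,\tilde u,\tilde v$. By (2), the $b_m^\star$ average to $x^\star$.

Let $\mathcal R$ be the isometry $(\mathcal Rw)_m=2\bar w-w_m$. Step 4 reads

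$$\tilde a^+=(1-\theta)\tilde a+\theta\mathcal R\tilde b+2\theta(x^+-\bar b),$$

and the last term has mean zero. By (7),

$$\mathbb E\|\tilde a^+\|_M^2=(1-\theta)\|\tilde a\|_M^2+\theta\|\tilde b\|_M^2-\theta(1-\theta)\|\tilde a-\mathcal R\tilde b\|_M^2+4\theta^2\nu\|(b+\gamma h)^\perp\|_M^2.\tag{8}$$

We have $(\tilde a-\mathcal R\tilde b)^\perp=2v^\perp$, so the third term is at most $-4\theta(1-\theta)\|v^\perp\|_M^2$.

Next, $b+\gamma h=(1-\gamma\mu)v-\gamma(u-h)$ with $0<\gamma\mu<1$. By Young's inequality, the fourth term is at most

$$\frac{4\theta^2\nu}\delta\|v^\perp\|_M^2+\frac{4\theta^2\nu\gamma^2}{1-\delta}\|u-h\|_M^2=4\theta(1-\theta)\|v^\perp\|_M^2+2\theta\gamma r\eta\|u-h\|_M^2 .$$

Finally, $r(1+\gamma\mu)=1-\gamma\mu=\frac{2r}{1+r}$, so expanding the squares gives

$$\|\tilde b\|_M^2=r^2\|\tilde a\|_M^2-4\gamma r\langle\tilde u,\tilde v\rangle_M+(1-r^2)\gamma^2\|\tilde u\|_M^2 .$$

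Insert these three facts into (8) and use $1-\theta+\theta r^2=1-\rho$:

$$\mathbb E\|\tilde a^+\|_M^2\le(1-\rho)\|\tilde a\|_M^2-4\theta\gamma r\Big[\langle\tilde u,\tilde v\rangle_M-\frac\eta2\|u-h\|_M^2-\frac{(1-r^2)\gamma}{4r}\|\tilde u\|_M^2\Big].$$

Adding $4\theta\gamma r$ times Lemma A.1 yields $\mathbb E\Psi^+\le(1-\rho)\Psi$, provided that

$$\frac{(1-r^2)\gamma}{4r}+\frac{\eta\rho}{2(p-\rho)}\le\frac1\ell .$$

Since $1-r^2=\rho/\theta$ and $\gamma=\rho/(\mu\theta(1+r)^2)$, this is condition (4).

It remains to pass from $\Psi$ to the output. For each cohort, $x^{t+1}$ is a Lipschitz function of $(a^t,h^t)$ that equals $x^\star$ at $(a^\star,u^\star)$. If $\eta=0$, then $C=M$ and $x^{t+1}$ does not depend on $h^t$. Hence $\|x^{t+1}-x^\star\|^2\le A_1\Psi^t$. Also $\Psi^0\le A_2D^2$. Both constants depend only on the parameters, so $\rho$ is achievable. ∎

## C Analysis of 5GCS-M

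*Proof of Theorem 3.4.* Define $u_m$ by step 2 for all $m$, sampled or not. By (2), the values

$$x=\hat x=x^\star,\qquad y=(1+\alpha\mu)x^\star,\qquad u=h=u^\star,\qquad g=-\mu x^\star$$

form a fixed point. In this proof, every variable denotes its deviation from that fixed point. The server's updates are linear, so they keep their form.

Put $R=\|u-h\|_M^2$. By (7), $\mathbb Eg=\bar u$ and $\mathbb E\|g\|^2\le\|\bar u\|^2+R/C$. Therefore

$$\frac{\mathbb E\|x^+\|^2-q^2\|x\|^2}{2\gamma}\le-q\langle\bar u,x\rangle+\frac\gamma2\Big(\|\bar u\|^2+\frac RC\Big).\tag{9}$$

Let $\varphi_m$ be the Moreau envelope, with parameter $\eta$, of $w\mapsto F_m(x^\star+w)-F_m(x^\star)-\langle u_m^\star,w\rangle$. It is convex and $1/\eta$-smooth, it satisfies $0\le\varphi_m(w)\le\|w\|^2/(2\eta)$, and $\nabla\varphi_m(\hat x+\eta h_m)=u_m$. Define

$$G(y,h):=\frac1M\sum_m\varphi_m(y+\eta h_m)-\frac\eta2\|h\|_M^2 .$$

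Convexity in $y$ and $G(0,h)\le0$ give

$$G(\hat x,h)\le q^2G(y,h)+\langle\bar u,\hat x-q^2y\rangle .$$

With $e=h^+-h$, smoothness gives

$$G(y^+,h^+)\le G(\hat x,h)-\alpha\langle\bar u,g\rangle+\eta\langle u-h,e\rangle_M+\frac{\alpha^2}{2\eta}\|g\|^2-\alpha\langle g,\bar e\rangle .$$

The last term is at most $\frac{\alpha^2}{2\eta}\|g\|^2+\frac\eta2\|e\|_M^2$. Moreover, $\mathbb E\langle u-h,e\rangle_M=\mathbb E\|e\|_M^2=pR$. Using $\alpha/\eta\le\beta$ and $p\sqrt M=\beta$, we obtain

$$\sqrt M\big(\mathbb EG(y^+,h^+)-q^2G(y,h)\big)\le\sqrt M\langle\bar u,\hat x-q^2y\rangle-\gamma\|\bar u\|^2+\gamma\beta\Big(\|\bar u\|^2+\frac RC\Big)+\frac32\beta\eta R.\tag{10}$$

Since $\rho<p$, we have $q\ge1-\beta$ and $k\ge1-2\beta$. By (5),

$$\frac{\ell\eta\rho}{2(p-\rho)}=\frac{(\kappa-1)\rho^2}{4C(p-\rho)}\cdot\frac2{(1+q)(1-7\beta)}\le\frac{1-8\beta}{(1-\beta)(1-7\beta)}\le1 .$$

Thus Lemma A.1, applied with every $v_m$ equal to the broadcast point, gives

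$$k\big(\mathbb EB^+-q^2B\big)\le k\langle\bar u,\hat x\rangle-\frac{k\eta}2R.\tag{11}$$

Add (9), (10) and (11). The inner products cancel by step 1. The coefficient of $\|\bar u\|^2$ is $\gamma(\beta-\frac12)\le0$. The coefficient of $R$ is at most $\frac\eta2(1-7\beta+2\beta+3\beta-k)\le0$. Hence

$$\Psi:=\frac{\|x\|^2}{2\gamma}+\sqrt M\,G(y,h)+kB$$

satisfies $\mathbb E\Psi^+\le(1-\rho)\Psi$.

Since $G\ge-\frac\eta2\|h\|_M^2$ and $k/p\ge\sqrt M$, we have $\Psi\ge\|x\|^2/(2\gamma)$. The upper bound on $\varphi_m$ shows that $\Psi^0$ is at most a constant times $D^2$. So $\rho$ is achievable.

For the final claim, the left side of (5) is at most $1$ at $\rho=1/\mathcal T_0$ by (3), and its ratio to $\rho^2$ is increasing. ∎

## D Proof of the Lower Bound

Condition (6) is strict, so it survives a slight increase of $\mu$ and decrease of $L$. We build the instance with these perturbed constants, keeping their names. The margin is used in Section D.3. Fix $T$, and let $\Gamma:=p/(p-\rho)$, so that $\Lambda=q\Gamma$.

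### D.1 A quadratic instance

**Constants.** We have $\Lambda>1$ because $\rho>p(1-q)$. Define

$$\tau=\frac{\kappa'-1}{\kappa'}\cdot\frac{\Lambda+1}{2\Lambda},\qquad y=\frac{(\kappa'-1)(1-\tau)}N,\qquad P=\tau\Big(y-\frac\tau N\Big)=\frac{\tau(\kappa'-1)(\Lambda-1)}{2N\Lambda}>0 .$$

Substitution gives

$$\Lambda P-y=\frac{(\kappa'-1)^2}{N\kappa'}\cdot\frac{(\Lambda-1)^2}{4\Lambda}-\frac{\kappa'-1}{N\kappa'} .$$

Thus (6) implies $\kappa'\vartheta^2-1-y+\Lambda P>0$.

Consider the plane vectors $\mathbf u=(\vartheta,1)$ and $\mathbf w=(\kappa'\vartheta,1+y)$. Define $I,J\ge0$ by

$$I+J=\|\mathbf u\|\|\mathbf w\|,\qquad I-J=\langle\mathbf u,\mathbf w\rangle=\kappa'\vartheta^2+1+y .$$

Since $P<y$, we have $J+P<I$.

Cauchy–Schwarz for $(1,\vartheta)$ and $\mathbf w$ gives $I+J\ge\vartheta(\kappa'+1+y)$. Using $\rho\vartheta=(1-q)^2=(1+q)^2\vartheta^2$, we get

$$\frac J{q^2}-I=\frac{\rho(I+J)-(1+q^2)(I-J)}{2q^2}\ge\frac{\kappa'\vartheta^2-1-y}q .$$

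Consequently,

$$J/q^2+\Gamma P\ge I.\tag{12}$$

**Sites.** We use a rooted tree of depth $T$, whose nodes we call sites. A site $\sigma$ has one *absent* client $j$, an amplitude $\xi_\sigma\ge0$, and its own orthonormal coordinate vectors $z^\sigma$ and $e_k^\sigma$ for $k\ne j$. At the root, $j=1$ and $\xi=1$. Every site that is not a leaf has

- one *common child*, with the same absent client and squared amplitude $\xi_\sigma^2J/I$;
- one *private child* for each $k\ne j$, with absent client $k$ and squared amplitude $\xi_\sigma^2P/(NI)$.

It follows that $\sum_\sigma\xi_\sigma^2\le I/(I-J-P)$, independently of $T$.

**The solution.** We prescribe $x^\star$ and $u^\star$ first, and fit the functions afterwards. Their components on site $\sigma$ are $\xi_\sigma$ times the following vectors, with superscripts omitted:

$$\begin{aligned}\ell x^\star&:\quad(\kappa'-1)\vartheta z+y\textstyle\sum_{k\ne j}e_k,\\ u_m^\star\ (m\ne j)&:\quad-\vartheta z-e_m+\tfrac\tau N\textstyle\sum_{k\ne m,j}e_k,\\ u_j^\star&:\quad\tfrac\tau N\textstyle\sum_{k\ne j}e_k .\end{aligned}$$

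Since $M\mu/\ell=N/(\kappa'-1)$, equation (2) holds in every coordinate.

**Flux.** The *flux* of client $m$ along a unit vector $e$ is $\langle u_m^\star,e\rangle\langle\ell x^\star-u_m^\star,e\rangle$.

For $m\ne j$, the projections of $u_m^\star$ and $\ell x^\star-u_m^\star$ on the plane $(z^\sigma,e_m^\sigma)$ are $-\xi_\sigma\mathbf u$ and $\xi_\sigma\mathbf w$. In this plane, let $i_m^\sigma$ be the unit bisector of $\mathbf u$ and $\mathbf w$, and let $o_m^\sigma$ be a unit vector orthogonal to it. The flux of client $m$ is then

- $-\xi_\sigma^2I$ along its *entrance* $i_m^\sigma$;
- $\xi_\sigma^2J$ along the *exit* $o_m^\sigma$;
- $\xi_\sigma^2P/N$ along each *exit* $e_k^\sigma$ with $k\ne m,j$.

The absent client has only exits of the last kind, with the same flux.

**The functions.** For each client $m$, pair the exit $o_m^\sigma$ with its entrance in the common child. Pair the exit $e_k^\sigma$ with its entrance in the $k$th private child. Each pair spans a plane whose total flux is zero, by the choice of amplitudes. Each exit of a leaf spans a line with nonnegative flux. We call these planes and lines the *blocks* of client $m$. They are mutually orthogonal.

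Let $u$ be the projection of $u_m^\star$ on a block. Nonnegative flux means that $\ell\langle u,x^\star\rangle\ge\|u\|^2$. Define the block's *link* by $c=u/\sqrt{\ell\langle u,x^\star\rangle}$, with $c=0$ if $u=0$. Then $\|c\|\le1$ and $\ell\langle c,x^\star\rangle c=u$. Set

$$f_m(x)=\frac\mu2\|x\|^2+\frac\ell2\sum_{\text{links }c\text{ of }m}\langle c,x\rangle^2+\langle u_m^\star,i_m^{\rm root}\rangle\langle i_m^{\rm root},x\rangle,\tag{13}$$

omitting the last term for $m=1$.

These functions are $L$-smooth and $\mu$-strongly convex. The blocks and root entrance of client $m$ span all directions except the $z^\sigma$ of the sites from which $m$ is absent, and $u_m^\star$ vanishes along those. Hence $\nabla f_m(x^\star)=\mu x^\star+u_m^\star$. By (2), $x^\star$ is the minimizer.

### D.2 How fast the sites are discovered

Given the cohorts, assign an *opening time* $t_\sigma$ to each site.

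- The root opens at time $0$.
- The common child of $\sigma$ opens at time $t_\sigma+1$.
- The $k$th private child of $\sigma$ opens at time $1+\min\{t\ge t_\sigma:k\in S^t\}$.

Every leaf has opening time at least $T$. Define the subspaces

$$\begin{aligned}E_t&=\mathrm{span}\big(\{z^\sigma:t_\sigma<t\}\cup\{e_k^\sigma:k\in S^{t'}\text{ for some }t_\sigma\le t'<t\}\big),\\ E_{t,m}&=E_t+\mathrm{span}\big(\{e_m^\sigma:t_\sigma<t\}\cup\{i_m^\sigma:t_\sigma=t\}\big),\end{aligned}$$

ignoring vectors that do not exist. For $m\in S^t$, we have $E_t\subseteq E_{t,m}\subseteq E_{t+1}$.

**Lemma D.1.** *For $t<T$, each block of client $m$ is contained in $E_{t,m}$ or orthogonal to it. For $m\ne1$, its root entrance lies in $E_{t,m}$.*

*Proof.* The claims about the root and the leaf exits are immediate. Consider a plane joining a site $\sigma$ to its child $\sigma'$.

Suppose that $t_{\sigma'}\le t$. Then $i_m^{\sigma'}\in E_{t,m}$. If $\sigma'$ is the common child, then $t_\sigma<t$, so $o_m^\sigma\in\mathrm{span}(z^\sigma,e_m^\sigma)\subseteq E_{t,m}$. If it is the $k$th private child, then $e_k^\sigma\in E_t$.

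Suppose that $t_{\sigma'}>t$. Then all of $\sigma'$ is orthogonal to $E_{t,m}$. If $\sigma'$ is the common child, then $t_\sigma\ge t$. The only possible generator of $E_{t,m}$ in site $\sigma$ is then $i_m^\sigma$, which is orthogonal to $o_m^\sigma$. If $\sigma'$ is the $k$th private child, then $k\ne m$, and $k$ was not sampled in rounds $t_\sigma,\dots,t-1$. So $e_k^\sigma$ is orthogonal to every generator. ∎

**Lemma D.2.** *Let $x^{\rm hid}$ be the component of $x^\star$ orthogonal to $E_T$. Then $\mathbb E\|x^{\rm hid}\|^2\ge c_1(1-\rho)^TD^2$ for a constant $c_1>0$ independent of $T$.*

*Proof.* Let $X_t$ be the expected total squared amplitude of the sites that open at time $t$. Let $Y_t$ be the same quantity for the private children that open after time $t$ and whose parents open before time $t$. Both sets are determined by the cohorts before round $t$. Hence $X_0=1$, $Y_0=0$, and for $t<T$,

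$$X_{t+1}=\frac JIX_t+p\Big(\frac PIX_t+Y_t\Big),\qquad Y_{t+1}=(1-p)\Big(\frac PIX_t+Y_t\Big).$$

Since $p+\Gamma(1-p)=q^2\Gamma$, inequality (12) gives

$$X_{t+1}+\Gamma Y_{t+1}=q^2\Big(\frac{J/q^2+\Gamma P}IX_t+\Gamma Y_t\Big)\ge(1-\rho)(X_t+\Gamma Y_t).$$

As $\Gamma\ge1$, it follows that $X_T+Y_T\ge(1-\rho)^T/\Gamma$. All sites counted here are orthogonal to $E_T$.

Each site contributes a fixed positive multiple of $\xi_\sigma^2$ to $\|x^\star\|^2$, and another fixed multiple to $D^2$. The bound on $\sum_\sigma\xi_\sigma^2$ finishes the proof. ∎

### D.3 Arbitrary randomized methods

*Proof of Theorem 3.5.* Let $n$ be the dimension of the tree, and regard (13) as a function on $\mathbb R^d$ with $d>n$.

**Dead zones.** For a small $\zeta\in(0,1)$, replace each term $\frac12\langle c,x\rangle^2$ by

$$\psi_c(x)=\tfrac12\big(|\langle c,x\rangle|-\zeta\|x\|\big)_+^2 .$$

The gradient of $\psi_c$ is Lipschitz and differs from $\langle c,x\rangle c$ by at most $2\zeta\|x\|$. Where $\psi_c>0$, and with $e=x/\|x\|$, the Hessian is

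$$(\pm c-\zeta e)(\pm c-\zeta e)^\top-\zeta\big(|\langle c,e\rangle|-\zeta\big)(\mathrm{Id}-ee^\top),$$

which is within $4\zeta$ of $cc^\top$. Almost everywhere else, the Hessian is zero.

A client has at most $n$ links. The modified functions therefore have Hessians between $\mu-4n\ell\zeta$ and $L+4n\ell\zeta$ almost everywhere, and this remains true if some links are deleted. For small $\zeta$, they satisfy Assumption 1 with the original constants. By the gradient estimate and strong convexity, the modified minimizer and value of $D$ converge to the unmodified ones as $\zeta\to0$, uniformly in $d$.

**Random rotation.** Compose the modified functions with $O^\top$, where $O$ is a uniformly random orthogonal matrix. Condition on the cohorts and on the method's own randomness.

Consider an auxiliary run in which the oracle of client $m$ in round $t$ omits the links orthogonal to $E_{t,m}$. By Lemma D.1, this oracle depends on $O$ only through its restriction to $E_{t,m}$. Two facts follow by induction on $t$:

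- everything known before round $t$ is a function of $O|_{E_t}$;
- the queries and answers of client $m$ in round $t$ are functions of $O|_{E_{t,m}}$.

Let $w$ be one of these query points or returned prox points, and let $c$ be an omitted link. Given $O|_{E_{t,m}}$, the vector $Oc$ is uniformly oriented in a space of dimension at least $d-n$. By Markov's inequality,

$$\Pr\big(|\langle Oc,w\rangle|>\zeta\|w\|\big)\le\frac1{\zeta^2(d-n)} .$$

There are at most $2Qn$ such events. If none occurs, every omitted term vanishes, together with its gradient, at every query point and returned prox point. The true oracles then give the same answers, so the true run equals the auxiliary run.

**The output.** In the auxiliary run, $w:=x^T-O(x^\star-x^{\rm hid})$ is a function of $O|_{E_T}$. Except with probability at most $4/(d-n)$, we therefore have $|\langle w,Ox^{\rm hid}\rangle|\le\frac12\|w\|\|x^{\rm hid}\|$. In that case,

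$$\|x^T-Ox^\star\|^2=\|w-Ox^{\rm hid}\|^2\ge\tfrac34\|x^{\rm hid}\|^2 .$$

For large $d$, all the exceptional events together have probability at most $1/3$. Removing the conditioning and applying Lemma D.2 gives

$$\mathbb E\|x^T-Ox^\star\|^2\ge\tfrac12c_1(1-\rho)^TD^2 .$$

Choose $\zeta$, before $d$, so small that passing to the modified minimizer and value of $D$ loses at most a factor of two. Some fixed $O$ is at least as hard as the average. This proves the theorem with $c_0=c_1/4$. ∎

## E Matching the Bounds

### E.1 Proof of Theorem 3.1

Write $\epsilon=M^{-1/4}+\kappa^{-1/2}$, $\rho_0=1/\mathcal T_0$ and

$$H(\rho)=\frac14+\frac1{C(p-\rho)} .$$

Equation (3) says that $\kappa\rho_0^2H(\rho_0)=4$. The function $H$ is increasing on $(0,p)$, and

$$H\ge\frac14+\frac M{C^2}\ge\frac{\sqrt M}C .$$

In particular, $\rho_0\le4/\sqrt\kappa$. All implied constants below are absolute.

**Achievability.** In Theorem 3.3, take $\delta=M^{-1/4}$ and $\rho\le\rho_0$. Then $1/\theta=1+\nu/\delta\le1+\delta\sqrt M/C$. Hence

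$$\frac\rho\theta\le4\kappa^{-1/2}+M^{-3/4},\qquad\frac1{4\theta^2}\le\frac14+\frac{\delta\sqrt M}{2C}+\frac{\delta^2M}{4C^2}\le\frac14+\delta H(\rho_0).$$

The right side of (4) is therefore $4-\mathcal O(\epsilon)$, and the left side is at most $4(1+\mathcal O(\epsilon))(\rho/\rho_0)^2$. So some $\rho=(1-\mathcal O(\epsilon))\rho_0$ is achievable.

**Impossibility.** First, $\rho^\star\le p$. This is trivial for $p=1$. For $p<1$, it follows from Theorem 3.5, because $\Lambda\to\infty$ as $\rho\uparrow p$.

Now let $\rho=(1+A\epsilon)\rho_0$ with $A\ge1$. To show that $\rho^\star\le\rho$, we may assume that $\rho<p$. This gives $p-\rho_0\ge\epsilon p/2$. We have

$$\vartheta\ge\frac\rho4,\qquad\kappa'\ge\Big(1-\frac1M\Big)\kappa,\qquad\frac{(\kappa'-1)^2}{\kappa'}\ge\kappa'-2,$$

and

$$\frac{(\Lambda-1)^2}\Lambda=\frac{(\rho-p(1-q))^2}{qp(p-\rho)}\ge\frac{(1-p)^2\rho^2}{p(p-\rho)} .$$

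Hence the left side of (6) is at least

$$(1-\mathcal O(\epsilon))\,\frac{\kappa\rho^2}4\Big(H(\rho_0)-\frac{2p}{C(p-\rho_0)}\Big).$$

If $p\le\epsilon$, the subtracted term is at most $2\epsilon H(\rho_0)$. If $p>\epsilon$, it is at most

$$\frac4{\epsilon C}\le\frac4{\epsilon^2M}\le4\epsilon\le16\epsilon H(\rho_0).$$

The left side of (6) is thus at least $(1-\mathcal O(\epsilon))(1+A\epsilon)^2$. For a large absolute constant $A$ and small $\epsilon$, this exceeds $1+1/N$. Theorem 3.5 gives $\rho^\star\le\rho$. ∎

### E.2 Proof of Corollary 3.2

(a) Equation (3) gives $C\mathcal T_0\ge\sqrt{M\kappa}/2$. Hence $C\mathcal T_0-M\sim C\mathcal T_0$, and the formula follows from (3).

(b) The first term in (3) is at most $C^2/(4M)$ times the second. Hence $4C\mathcal T_0(C\mathcal T_0-M)\sim M\kappa$, and solving this quadratic gives the claim.

(c) Equation (3) implies $\mathcal T_0\ge\max\{M/C,\sqrt\kappa/4\}$. Fix $\delta>0$. At $1+\delta$ times this maximum, the left side of (3) is at most $(1+\delta)^{-2}+4M/(\delta C^2)$, which is eventually smaller than one. The left side is decreasing in $\mathcal T_0$ and $\delta$ is arbitrary, so the claim follows. ∎
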